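# Regularized and Robust Markov Decision Processes: Planning in Subquadratic Time at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization can make a robust Bellman update as cheap as a standard one, but the number of updates still grows with the effective horizon. The known algorithms that avoid this growth need more than quadratic time on sparse models, even without uncertainty. We break this barrier. An MDP with $N$ state-action pairs and $m$ nonzero transitions can be solved to accuracy $\epsilon$ in $mN^{13/14}\,\mathrm{polylog}\frac{m}{(1-\gamma)\epsilon}$ operations, where $\gamma$ is the discount factor. The algorithm is randomized, assumes nothing about the transition graph, and does not use fast matrix multiplication. We obtain the same bound for twice regularized (R²) MDPs and, given robust updates of linear cost, for three families of robust MDPs. The proof rests on a structural fact: once a few states are made terminal, the Newton systems of the planning problem are well preconditioned by the evaluation of a single policy.

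**Keywords:** robust Markov decision processes, regularization, linear programming, directed Laplacians

## 1 Introduction

Robust MDPs protect a policy against model errors by optimizing its worst-case return over an uncertainty set (Iyengar, 2005; Nilim and El Ghaoui, 2005). Their main drawback is the cost of planning. Derman, Men, Geist and Mannor (2023) showed that, for norm balls, the inner minimization can be replaced by a regularizer on both the policy and the value. An update of the resulting R² MDP costs about as much as a standard update.

This leaves the number of updates, which for value iteration is of order $1/(1-\gamma)$. Interior point methods depend only logarithmically on the horizon, but they rely on dense linear algebra. For a model with $S$ states and a bounded number of actions and successors per state, the best bounds we know of are superquadratic in $S$ (Table 1). General robust MDPs were recently shown to be solvable in time polylogarithmic in the horizon (OpenAI, 2026; Fearnley, 2026), with a polynomial of very high degree in $S$. In contrast, a single policy can be evaluated in nearly linear time (Cohen et al., 2018).

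| Method for standard MDPs | General bound | Sparse models |
|---|---|---|
| Value iteration | $m/(1-\gamma)$ | $S/(1-\gamma)$ |
| Jin et al. (2024) | $m+N/(1-\gamma)^2$ | $S/(1-\gamma)^2$ |
| Lee and Sidford (2015) | $\sqrt S\,(m+S^2)$ | $S^{2.5}$ |
| van den Brand et al. (2021) | $NS+S^{2.5}$ | $S^{2.5}$ |
| Cohen, Lee and Song (2019) | $N^{\omega}$ at best | $S^{\omega}$ at best |
| **This work** | $mN^{13/14}$ | $S^{27/14}$ |

*Table 1: Running times up to logarithmic factors. Here $\omega\ge2$ is the matrix multiplication exponent.*

We show that planning costs a sublinear number of policy evaluations. The weights in a Newton system of an interior point method are close to an occupancy measure. This measure defines a time-reversed Markov chain. The quality of policy evaluation as a preconditioner is then governed by the number of *distinct* states that this chain visits, however long it runs. A small set of terminal states makes that number small, and these states can be handled by a low-rank correction.

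Our contributions are as follows. (i) We give what is, to our knowledge, the first algorithm for general MDPs that is subquadratic in the input size and polylogarithmic in the horizon (Thm. 1). (ii) We encode Euclidean policy regularization in a standard MDP with logarithmic overhead, and deduce the same bound for R² MDPs (Thm. 2). (iii) We extend it to contamination sets of any radius, to $(s,a)$-rectangular sets of any shape and small radius, and to robust policy evaluation (Thm. 3 and Cor. 1).

## 2 Preliminaries

We first fix the computational model, then recall the three types of MDPs that we study.

### 2.1 Notations

The Euclidean and spectral norms are written $\|\cdot\|$, the all-ones vector $\mathbf 1$, and the coordinate vectors $e_s$. Products, quotients and logarithms of vectors are entrywise. The Loewner order is $\preceq$.

Time is the number of arithmetic operations, comparisons and square roots on real numbers. The notation $\tilde O$ hides a fixed power of the logarithm of the input size, the horizon and $1/\epsilon$, where $\epsilon\in(0,1)$. All algorithms are randomized and succeed with high probability.

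### 2.2 Discounted MDPs and LP formulation

A *transient MDP* has a set $\mathcal S$ of $S$ states and $N$ actions in total. Each action $a$ belongs to one state $s(a)$, and we write $a\in s$ when $s(a)=s$. It has a reward $r_a\in[-1,1]$ and a transition vector $p_a\ge0$ with $\|p_a\|_1\le1$. The process stops with the remaining probability. The *size* $m$ is $N$ plus the number of nonzero transitions.

We assume a known *lifetime* $\tau$: from any state, every stationary policy stops within $\tau$ steps in expectation. A discounted MDP is the case $p_a=\gamma P_0(\cdot|s,a)$ and $\tau=1/(1-\gamma)$.

The optimal value $v^*$ is the unique solution of $v(s)=\max_{a\in s}\{r_a+\langle p_a,v\rangle\}$. Put $\ell_a:=e_{s(a)}-p_a$, and let $A$ be the matrix with rows $\ell_a^\top$. Every $v$ with $Av\ge r$ satisfies $v\ge v^*$. Hence, for any $b>0$, the vector $v^*$ solves

$$\min_v\ \langle b,v\rangle\quad\text{s.t.}\quad Av\ge r \tag{P}$$

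(Veinott, 1969; Puterman, 1994). To *solve* an MDP means to output $v$ with $\|v-v^*\|_\infty\le\epsilon$. A policy that is greedy for such a $v$ loses at most $2\tau\epsilon$.

### 2.3 Regularized MDPs

Fix a discounted nominal model $(P_0,r_0)$ with action set $\mathcal A$, and let $q_v(s,a):=r_0(s,a)+\gamma\langle P_0(\cdot|s,a),v\rangle$. For $\beta\in\mathbb R_+^{\mathcal S}$, the regularized operator

$$[T^\beta v](s):=\max_{\pi_s\in\Delta_{\mathcal A}}\big\{\langle\pi_s,q_v(s,\cdot)\rangle-\beta_s\|\pi_s\|\big\}$$

is a $\gamma$-contraction in the sup-norm. The R² operator of Derman et al. (2023) is obtained by taking $\beta_s=\alpha_s^r+\gamma\alpha_s^P\|v\|$. It equals the robust operator for $s$-rectangular Euclidean balls of radii $\alpha_s^r$ and $\alpha_s^P$.

### 2.4 Robust MDPs

An $(s,a)$-rectangular robust MDP has nonempty compact sets $\mathcal U_{s,a}\subseteq\Delta_{\mathcal S}\times[-1,1]$. Its optimal value is the fixed point of the monotone $\gamma$-contraction

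$$[T^{\mathcal U}v](s):=\max_a\min_{(P,r)\in\mathcal U_{s,a}}\{r+\gamma\langle P,v\rangle\}.$$

It dominates the worst-case value of every policy (Iyengar, 2005). A *robust update* at $v$ returns the inner minima and minimizers for all $(s,a)$.

## 3 Standard MDPs

All of our bounds derive from the following result, proved in Appx. A.5.

**Theorem 1 (Subquadratic planning).** *Every transient MDP can be solved in time $mN^{13/14}\,\mathrm{polylog}(m\tau/\epsilon)$. In particular, every discounted MDP can be solved in time $\tilde O(m^{27/14})$.*

It suffices to treat *normalized* MDPs. These have $n$ states, at most two actions per state, and $\|p_a\|_1\le1-\delta$ for all $a$. We consider only such MDPs in this section. Set $\Gamma:=2m/(\delta\epsilon)$, and call a number *moderate* if it lies between $\Gamma^{-O(1)}$ and $\Gamma^{O(1)}$.

### 3.1 Occupancy measures along the central path

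For positive action weights $d$, define

$$H(d):=\sum_a d_a^2\,\ell_a\ell_a^\top,\qquad L(d):=\sum_a d_a\,e_{s(a)}\ell_a^\top .$$

If $\sigma=Av-r$ is the slack in (P), then $H(1/\sigma)$ is the Hessian of the logarithmic barrier. A linear system in $L(d)$ is a policy evaluation problem for the policy proportional to $d$.

Call $x>0$ a *flow* if $A^\top x\ge0$. Flows are unnormalized occupancy measures. The next statement is classical path following, with the flow made explicit (see Appx. A.1).

**Proposition 1.** *A normalized MDP can be solved in $O(\sqrt n\log\Gamma)$ steps. Each step takes $\tilde O(m)$ time, plus one solve in $H(1/\sigma)$ to accuracy $\Gamma^{-O(1)}$. At the start of each step, the algorithm holds vectors $\sigma$ and $x$ such that:*

*(i) the entries of $\sigma$ are moderate;*

*(ii) $x$ is a flow and $1/2\le x_a\sigma_a\le2$ for all $a$;*

*(iii) the vector $\sigma'$ held at the next step satisfies $\|\ln\sigma'-\ln\sigma\|\le1$.*

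### 3.2 Policy evaluation as a preconditioner

Fix a flow $x$. Write $L:=L(x)=X(I-Q)$, where $X$ is diagonal with $X_s=\sum_{a\in s}x_a$, and $Q$ is the transition matrix of the policy proportional to $x$. The *reversed walk* has transition matrix

$$\bar Q:=X^{-1}Q^\top X.$$

Since $L^\top\mathbf 1=A^\top x\ge0$, the matrix $\bar Q$ is substochastic.

Let $\mathcal T\subseteq\mathcal S$ be a set of *terminals* and $\mathcal F:=\mathcal S\setminus\mathcal T$. For $j,s\in\mathcal F$, let $h(j,s)$ be the probability that the reversed walk from $j$ visits $s$ before it stops or enters $\mathcal T$. Define

$$\mathrm{range}(j):=\sum_{s\in\mathcal F}h(j,s),\qquad\mathrm{load}(s):=\sum_{j\in\mathcal F}h(j,s).$$

We call $\mathcal T$ *$\lambda$-good* if all ranges and loads are at most $4\lambda$. The next two results are the core of this work (see Appx. A.2 and A.3).

**Proposition 2.** *If $\mathcal T$ is $\lambda$-good, then every $u$ that vanishes on $\mathcal T$ satisfies*

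$$\sum_{s\in\mathcal F}\sum_{a\in s}x_a^2\langle\ell_a,u\rangle^2\ \le\ 64\lambda^2\,\|L_{\mathcal{FF}}\,u_{\mathcal F}\|^2 .$$

The left side measures the residual of each action separately, while the right side sees only their sum at each state. The factor between them does not depend on the horizon or on the transition probabilities.

**Proposition 3.** *For any flow with moderate entries and any $\lambda\in[1,n]$, a $\lambda$-good set of size $\tilde O(n/\lambda)$ can be found in time $\tilde O(mn/\lambda)$.*

### 3.3 Planning algorithm

Eliminating all non-terminal states from $H$ would require $\tilde O(n/\lambda)$ solves of cost $\tilde O(\lambda m)$ each, which is too slow. We therefore eliminate them from a regularized matrix,

$$B(d):=H(d)+K^2L(d)^\top L(d),\qquad 1\le K\le\lambda .$$

With two actions per state, the Cauchy–Schwarz inequality gives $L(d)^\top L(d)\preceq2H(d)$. Hence

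$$H(d)\preceq B(d)\preceq3K^2H(d). \tag{1}$$

A larger $K$ makes the elimination cheaper and the preconditioner weaker. Let $k:=n/\lambda$.

> **Algorithm 1.** Run the method of Prop. 1 in epochs of $\lceil\sqrt k\rceil$ steps. In each epoch:
>
> 1. Set $d\leftarrow x$, the current flow, and find a $\lambda$-good set $\mathcal T$.
> 2. Represent $B(d)^{-1}$ by an iterative solver on $\mathcal F$ and a correction of rank $\tilde O(k)$.
> 3. At each step, reset $d_a\leftarrow1/\sigma_a$ whenever $d_a\sigma_a\notin[1/4,4]$, and update the correction. Then solve in $H(1/\sigma)$ by Chebyshev iteration, preconditioned by $B(d)$.

**Proposition 4.** *One epoch can be implemented in time*

$$\tilde O\Big(k\frac{\lambda}{K}m+k^3+\sqrt k\,\big(\lambda m+Kk^2\big)\Big).$$

The proof is in Appx. A.4. With $\lambda=n^{3/7}$, $k=n^{4/7}$ and $K=n^{2/7}$, an epoch costs $\tilde O(mn^{5/7})$, because $m\ge n$. There are $\tilde O(n^{3/14})$ epochs, for a total of $\tilde O(mn^{13/14})$.

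## 4 R² MDPs

A Euclidean regularizer gives the agent a continuum of choices at each state. We simulate them with logarithmically many binary choices and coin flips per action (see Appx. B.1).

**Proposition 5.** *The fixed point of $T^\beta$ can be computed to accuracy $\epsilon$ in time $mN^{13/14}\,\mathrm{polylog}\frac{m(1+\|\beta\|_\infty)}{(1-\gamma)\epsilon}$.*

**Assumption 1 (Bounded radius).** *There is $\zeta>0$ such that $\alpha_s^r\le1$ and $\gamma(1+\alpha_s^P\sqrt S)\le1-\zeta$ for all $s$.*

Under Asm. 1, the R² operator is a $(1-\zeta)$-contraction in the sup-norm. Its value regularizer depends on $v$ through one scalar, which we locate by bisection (see Appx. B.2).

**Theorem 2 (R² planning).** *Under Asm. 1, the optimal R² value can be computed to accuracy $\epsilon$ in time $mN^{13/14}\,\mathrm{polylog}(m/(\zeta\epsilon))$.*

**Remark 1.** Derman et al. (2023) impose a second radius bound to obtain monotonicity. It forces $\alpha_s^P=0$ whenever $P_0(\cdot|s,\cdot)$ has a zero entry, and Thm. 2 does not need it. Without that bound, the Euclidean ball may contain signed kernels. The next section treats sets of probability kernels.

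## 5 General robust MDPs

Three short reductions carry Thm. 1 over to robust planning (see Appx. C). Below, $m$ is the size of the nominal model and $P_0$ stands for $P_0(\cdot|s,a)$.

**Theorem 3 (Robust planning).** *Consider an $(s,a)$-rectangular robust MDP.*

*(i) If $\mathcal U_{s,a}=\big((1-\alpha_{s,a})P_0+\alpha_{s,a}\Delta_{\mathcal S}\big)\times\{r_0(s,a)\}$ with arbitrary $\alpha_{s,a}\in[0,1]$, it can be solved in time $\tilde O(mN^{13/14})$.*

*(ii) If $\|P-P_0\|_1\le(1-\gamma)/2$ on every $\mathcal U_{s,a}$, it can be solved with $\tilde O(1)$ robust updates and $\tilde O(mN^{13/14})$ additional time.*

*(iii) If $e^{-\rho}P_0\le P\le e^{\rho}P_0$ on every $\mathcal U_{s,a}$, with $\rho=O(1/S)$, the bounds of (ii) hold as well.*

The sets in (ii) and (iii) may have any shape, and the radius in (iii) does not shrink as $\gamma\to1$. For policy evaluation over finitely many scenarios, no radius condition is needed.

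**Corollary 1.** *Suppose that nature chooses, independently at each state, among a finite list of transition and reward scenarios. If the lists have total size $m$, then the robust value of any stationary policy can be computed to accuracy $\epsilon$ in time $\tilde O(m^{27/14})$.*

Indeed, after averaging each scenario over the policy and negating rewards, nature faces a standard MDP of size $O(m)$.

## 6 Related Work

The closest bounds are those of Table 1. The three interior point methods listed there handle the Newton matrix by general dense techniques. Faster algorithms are known when each constraint involves two variables, as in deterministic MDPs (Daitch and Spielman, 2008). With three variables, least-squares problems with rows of the form $2e_i-e_j-e_k$ are as hard as general linear systems (Kyng and Zhang, 2017). Prop. 2 avoids this obstacle because its weights form a flow.

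Several of our tools come from graph algorithms. Random terminals were used to shorten random walks in undirected graphs by Durfee et al. (2019) and by Gao, Liu and Peng (2021). Axiotis, Mądry and Vladu (2021) also chose terminals to reduce the congestion of such walks. In these works the linear systems are already Laplacian, and terminals serve to build dynamic data structures. Our diagonal estimates follow Spielman and Srivastava (2011) and Cohen et al. (2016). Lazy low-rank updates go back to Karmarkar (1984) and Vaidya (1989). Prop. 5 is inspired by the polyhedral approximation of Ben-Tal and Nemirovski (2001), but it must use only nonnegative coefficients.

For robust MDPs, Asadi et al. (2026) and Zhong and Ye (2026) give strongly polynomial algorithms at a fixed discount factor. The contraction algorithm of OpenAI (2026), explained by Fearnley (2026), covers all rectangular models at a much higher polynomial cost. The reductions behind Thm. 3 use classical ideas: part (iii) combines the iteration of Hoffman and Karp (1966) with entrywise perturbation bounds as in O'Cinneide (1993). What is new there is the running time.

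## 7 Conclusion and future work

Standard MDPs, R² MDPs and several robust models can be solved in subquadratic time, with only polylogarithmic dependence on the horizon. The result is asymptotic, and we have not analyzed its bit complexity. It also leaves out robust control with general sets of large radius, which includes turn-based stochastic games. Whether these admit a subquadratic algorithm remains open, as does the true exponent for standard MDPs.

---

# Appendix

We rely on the following solver (Cohen et al., 2016, 2018; see also Ahmadinejad et al., 2019).

**Theorem (Policy evaluation).** *Let $Q\ge0$ be an $n\times n$ matrix with at most $m\ge n$ nonzero entries and row sums at most $1-\delta$. Given $y$ and $\eta\in(0,1)$, one can compute $(I-Q)^{-1}y$ or $(I-Q^\top)^{-1}y$ with error at most $\eta\|y\|$, with probability $1-\eta$, in time $m\,\mathrm{polylog}(n/(\delta\eta))$.*

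Each call uses fresh randomness. We say that a matrix can be *applied* in time $t$ if, for every constant $C$, its product with any $y$ can be computed in time $\tilde O(t)$, with error $\Gamma^{-C}\|y\|$ and failure probability $\Gamma^{-C}$. This property is preserved by sums and products of a bounded number of matrices of norm $\Gamma^{O(1)}$. We also use the standard stability of Chebyshev iteration.

**Lemma 1.** *Let $M,B$ be symmetric with moderate eigenvalues, and let $B/\chi\preceq M\preceq B$ with $\chi\ge2$ moderate. If $M$ and $B^{-1}$ can be applied in time $t\ge n$, then $M^{-1}$ can be applied in time $t\sqrt\chi$.*

*Proof.* The matrix $B^{-1}M$ is self-adjoint for the $B$-inner product, with spectrum in $[1/\chi,1]$. Let $Y$ be its image under the affine map that sends this interval to $[-1,1]$. The $j$-th Chebyshev coefficient of the function $1/z$ on $[1/\chi,1]$ has magnitude at most $2\sqrt\chi\,(1-1/\sqrt\chi)^j$. We may therefore truncate the series at degree $O(\sqrt\chi\log\Gamma)$.

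Evaluate it through $y_0=B^{-1}y$, $y_1=Yy_0$ and $y_{j+1}=2Yy_j-y_{j-1}$. An error made at step $i$ reaches step $j$ multiplied by a Chebyshev polynomial of $Y$, of the first or second kind, whose $B$-norm is at most $j-i+1$. The $B$-norm and the Euclidean norm differ by moderate factors. Errors are thus amplified by $\Gamma^{O(1)}$, which a larger $C$ absorbs. ∎

## A Standard MDPs

### A.1 Proof of Proposition 1

Let $b\in[1/2,2]^n$ and let the rewards lie in $[-4,4]$. For $v$ with slack $\sigma=Av-r>0$, and for $\mu>0$, define

$$\mathrm{prox}(v,\mu):=\min\{\|x\sigma-\mathbf 1\|:\ A^\top x=b/\mu\}.$$

*Bounds near the path.* Suppose that $\mathrm{prox}(v,\mu)\le1/4$, with minimizer $x$. Then $x>0$. Since $A\mathbf 1\ge\delta\mathbf 1$, we have $\|x\|_1\le2n/(\delta\mu)$. Moreover,

$$\langle b,v-v^*\rangle=\mu\langle x,Av-Av^*\rangle\le\mu\langle x,\sigma\rangle\le\tfrac52n\mu,$$

where $v^*$ is the optimal value for the rewards in use. Therefore

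$$\sigma_a\ge\frac{\delta\mu}{4n},\qquad 0\le v-v^*\le5n\mu\mathbf 1. \tag{2}$$

As $\|v^*\|_\infty\le4/\delta$, the slacks are moderate whenever $\mu$ is.

*Newton step.* Let $\Delta:=H(1/\sigma)^{-1}\big(A^\top(1/\sigma)-b/\mu\big)$ and $z:=(A\Delta)/\sigma$. Then $z$ is the orthogonal projection of $\mathbf 1-x\sigma$ onto the range of $\mathrm{diag}(1/\sigma)A$, so $\|z\|\le1/4$.

The slack at $v+\Delta$ is $\sigma^+=\sigma(\mathbf 1+z)$. The vector $x^+:=(\mathbf 1-z)/\sigma$ satisfies

$$A^\top x^+=b/\mu,\qquad x^+\sigma^+=\mathbf 1-z^2.$$

Thus $\mathrm{prox}(v+\Delta,\mu)\le1/16$. If $\Delta$ is computed to accuracy $\Gamma^{-C}$ with $C$ large, this bound increases by at most $1/100$. The computed $x^+$ is still a flow, because $b/\mu$ has moderate entries. This gives (ii) and (iii).

*Changing $\mu$.* Suppose that $\mathrm{prox}(v,\mu)\le1/10$, and let $\theta:=1/(15\sqrt n)$. Scaling the minimizer by $1\pm\theta$ gives

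$$\mathrm{prox}\big(v,\mu/(1\pm\theta)\big)\le\frac{1+\theta}{10}+\theta\sqrt{2n}\le\frac14 .$$

*Initialization and termination.* Let $Q_0$ be the transition matrix of the uniform policy. Compute $(I-Q_0^\top)^{-1}\mathbf 1$ approximately, and split each entry equally among the actions of its state. This yields $x$ with $1/4\le x_a\le2n/\delta$ and $b:=A^\top x\in[1/2,2]^n$. For the auxiliary rewards $-1/x_a$, we have $\mathrm{prox}(0,1)=0$.

Alternate increases of $\mu$ with Newton steps until $\mu\ge1000n/\delta$. Then replace the auxiliary rewards by the true ones. This moves $x\sigma$ by at most $5\|x\|_1\le1/100$ in norm, so the proximity stays below $1/10$, and (ii) and (iii) still hold. Now decrease $\mu$ until $\mu\le\epsilon/(5n)$. By (2), the final $v$ solves the MDP. All values of $\mu$ are moderate, and there are $O(\sqrt n\log\Gamma)$ steps. ∎

### A.2 Proof of Proposition 2

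Let $G:=L_{\mathcal{FF}}^{-1}$. Since $L=X(I-Q)$ and $L^\top=X(I-\bar Q)$,

$$G=(I-Q_{\mathcal{FF}})^{-1}X_{\mathcal F}^{-1},\qquad G^\top=(I-\bar Q_{\mathcal{FF}})^{-1}X_{\mathcal F}^{-1}. \tag{3}$$

By the second identity, $X_sG_{sj}$ is the expected number of visits to $s$ of the reversed walk from $j$, killed on $\mathcal T$. The strong Markov property gives

$$h(j,s)=G_{sj}/G_{ss}. \tag{4}$$

Fix $s,j\in\mathcal F$. Add a cemetery state $\dagger$ with $p_a(\dagger):=1-\|p_a\|_1$. Let $f:=Ge_j$ and $g:=Ge_s/G_{ss}$, both extended by zero to $\mathcal T\cup\{\dagger\}$.

By the first identity in (3), $X_jf_i$ is the expected number of visits to $j$ of the killed $Q$-walk from $i$, and $g_i$ is the probability that this walk visits $s$. Counting only the visits to $j$ from the first visit to $s$ onward gives $f_i\ge g_if_s$. Since $g_i\le g_s=1$, it follows that

$$(f_s-f_i)_+\le f_s\,(g_s-g_i). \tag{5}$$

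Put $w_i:=\sum_{a\in s}x_ap_a(i)$ for $i\in\mathcal S\cup\{\dagger\}$. Then

$$\sum_iw_i(f_s-f_i)=(Lf)_s\ge0,\qquad\sum_iw_i(g_s-g_i)=(Lg)_s=\frac1{G_{ss}}.$$

Using these relations with (5) and (4), we obtain

$$\sum_{a\in s}x_a|\langle\ell_a,f\rangle|\le\sum_iw_i|f_s-f_i|\le2\sum_iw_i(f_s-f_i)_+\le\frac{2f_s}{G_{ss}}=2h(j,s). \tag{6}$$

Let $M$ have entries $M_{aj}:=x_a\langle\ell_a,Ge_j\rangle$, for $s(a),j\in\mathcal F$. By (6), the absolute sum of column $j$ is at most $2\,\mathrm{range}(j)\le8\lambda$. The absolute sum of row $a$ is at most $2\,\mathrm{load}(s(a))\le8\lambda$. The Schur test gives $\|M\|\le8\lambda$. Applying $M$ to $L_{\mathcal{FF}}u_{\mathcal F}$ proves the claim. ∎

### A.3 Proof of Proposition 3

Ranges and loads can only decrease when $\mathcal T$ grows, so we control them one after the other.

*Ranges.* Put each state in $\mathcal T$ independently with probability $\min\{1,C\ln\Gamma/\lambda\}$. With high probability this selects $\tilde O(n/\lambda)$ states.

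A fixed trajectory visits more than $\lambda$ distinct states before entering $\mathcal T$ with probability at most $\Gamma^{-C}$. Averaging over the trajectory gives $\mathbb E(\mathrm{range}(j)-\lambda)_+\le n\Gamma^{-C}$. By Markov's inequality and a union bound, all ranges are at most $\lambda+1$ with high probability.

*Estimating loads.* By (4), $\mathrm{load}(s)=(G\mathbf 1)_s/G_{ss}$. All numerators come from one policy evaluation.

For the denominators, note that $L_{\mathcal{FF}}$ has nonpositive off-diagonal entries and nonnegative row and column sums. Its symmetric part is therefore a graph Laplacian plus a nonnegative diagonal matrix. Write it as $E^\top E$, where $E$ is a weighted incidence matrix stacked on a diagonal matrix, with $O(m)$ nonzero entries. Then

$$\|EGe_s\|^2=(Ge_s)^\top L_{\mathcal{FF}}\,Ge_s=G_{ss}.$$

By the Johnson–Lindenstrauss lemma, the vectors $G^\top E^\top\xi$, for $O(\log\Gamma)$ random sign vectors $\xi$, estimate all these squared norms within a factor $1\pm1/4$. Solver errors are negligible because $G_{ss}\ge1/X_s$. Hence all loads can be estimated within a factor $2$ in time $\tilde O(m)$.

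*Reducing loads.* Start with the candidate set $\mathcal C:=\mathcal F$ and repeat the following round. Estimate the loads, and delete from $\mathcal C$ every state whose estimate is at most $2\lambda$. If $\mathcal C$ is empty, stop. Otherwise, move a uniformly random state from $\mathcal C$ to $\mathcal T$.

While the estimates are correct, deleted states have load at most $4\lambda$ and selected states have load above $\lambda$. In particular, the final set is $\lambda$-good.

To count the rounds, draw one reversed trajectory from each state, independently of the algorithm. Say that a round *cuts* a trajectory if the trajectory visits the selected state before entering the current $\mathcal T$. Given the choices of the algorithm, the expected number of trajectories cut in a round is the load of the selected state.

Now fix a trajectory instead. Let $Z$ be the number of distinct candidates that it visits before entering $\mathcal T$. This number never increases. Given that a cut occurs, the new value of $Z$ is uniform on $\{0,\dots,Z-1\}$. The harmonic numbers $\psi(Z):=\sum_{i=1}^Z1/i$ satisfy

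$$\frac1Z\sum_{i=0}^{Z-1}\psi(i)=\psi(Z)-1.$$

Therefore the trajectory is cut at most $\psi(n)$ times in expectation.

Comparing the two counts, the expected number of selections before any incorrect estimate is at most $n\psi(n)/\lambda$. Restart this stage whenever it exceeds twice that number. With high probability, $O(\log\Gamma)$ attempts suffice and all estimates are correct. Each round costs $\tilde O(m)$. ∎

### A.4 Proof of Proposition 4

Let $x$ be the flow at the start of the epoch. By Prop. 3, finding $\mathcal T$ costs $\tilde O(km)$, and $|\mathcal T|=\tilde O(k)$.

*Number of resets.* Let $\nu_a$ be the total variation of $\ln\sigma_a$ over the epoch. Prop. 1(iii) and the triangle inequality give $\|\nu\|\le\lceil\sqrt k\rceil$. By Prop. 1(ii), each reset of $d_a$ requires a variation of at least $\ln2$ since the previous reset or the start of the epoch. The number of resets is thus at most

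$$\sum_a\lfloor\nu_a/\ln2\rfloor\le\|\nu\|^2/(\ln2)^2=O(k).$$

*Base solver.* Write $B(d)=\sum_sB_s(d)$, where

$$B_s(d):=\sum_{a\in s}d_a^2\ell_a\ell_a^\top+K^2\Big(\sum_{a\in s}d_a\ell_a\Big)\Big(\sum_{a\in s}d_a\ell_a\Big)^{\!\top}.$$

Let $W:=\sum_{s\in\mathcal F}B_s(x)$. Products with $W$ cost $O(m)$. Let $\Pi_{\mathcal F}$ and $\Pi_{\mathcal T}$ be the coordinate projections, and set

$$B_0:=\Pi_{\mathcal F}W\Pi_{\mathcal F}+\Pi_{\mathcal T}.$$

Prop. 2 gives

$$K^2L_{\mathcal{FF}}^\top L_{\mathcal{FF}}\ \preceq\ W_{\mathcal{FF}}\ \preceq\ (K^2+64\lambda^2)\,L_{\mathcal{FF}}^\top L_{\mathcal{FF}}.$$

The inverse of $L_{\mathcal{FF}}^\top L_{\mathcal{FF}}$ is $GG^\top$, which takes two policy evaluations to apply. By Lemma 1, $B_0^{-1}$ can be applied in time $m\lambda/K$.

Here and below, all eigenvalues are moderate. Indeed, all weights are moderate, $\|Au\|_\infty\ge\delta\|u\|_\infty$, and $\|(I-Q_{\mathcal{FF}})u\|_\infty\ge\delta\|u\|_\infty$.

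*Low-rank correction.* We have

$$B(x)-B_0=\sum_{s\in\mathcal T}B_s(x)+\Pi_{\mathcal T}(W-I)+\Pi_{\mathcal F}W\Pi_{\mathcal T}.$$

This writes $B(x)=B_0+UV^\top$, where $U$ and $V$ have $O(|\mathcal T|)$ columns and are stored implicitly through $W$ and the vectors $\ell_a$.

A reset changes one term $B_s$. It appends at most two columns to each of $U$ and $V$, all of them combinations of the vectors $\ell_a$ with $a\in s$. Throughout the epoch, therefore, $B(d)=B_0+UV^\top$ with $\tilde O(k)$ columns. By collecting the coefficients of each $\ell_a$, products with $U$, $V$ and their transposes cost $\tilde O(m)$.

Let $\Sigma:=I+V^\top B_0^{-1}U$. The Woodbury identities read

$$\Sigma^{-1}=I-V^\top B(d)^{-1}U,\qquad B(d)^{-1}=B_0^{-1}-B_0^{-1}U\,\Sigma^{-1}V^\top B_0^{-1}. \tag{7}$$

Each new row or column of $\Sigma$ requires one application of $B_0^{-1}$, for a total of $\tilde O(km\lambda/K)$. We invert the initial computed matrix by Gaussian elimination. After each reset, we extend the inverse by the block inversion formula in time $\tilde O(k^2)$. These operations cost $\tilde O(k^3)$ in total.

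By the first identity in (7), $\|\Sigma^{-1}\|\le\Gamma^{O(1)}$ initially and after every reset. If the entries of $\Sigma$ are computed to accuracy $\Gamma^{-C}$ with $C$ large, then every computed matrix is invertible, and its inverse has error $\Gamma^{O(1)-C}$. By the second identity, $B(d)^{-1}$ can be applied in time $m\lambda/K+k^2$.

*Newton systems.* Since $d_a\sigma_a\in[1/4,4]$, inequality (1) gives

$$\frac{B(d)}{48K^2}\preceq H(1/\sigma)\preceq16B(d).$$

By Lemma 1, each Newton system costs $\tilde O(\lambda m+Kk^2)$. An epoch contains $\lceil\sqrt k\rceil$ of them. Adding the costs completes the proof. ∎

### A.5 Proof of Theorem 1

Replace each state with $j>2$ actions by a chain of $j-1$ states. Each state of the chain offers one original action and a move to the next state with zero reward. The last state offers the last two actions. Optimal values are unchanged. The new MDP has $n\le N$ states, size $O(m)$, and lifetime at most $N\tau$.

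Next, multiply all transition vectors by $1-\delta$, where $\delta:=\epsilon/(2N^2\tau^2)$. For the transition matrix $Q$ of any policy,

$$(I-Q)^{-1}-(I-(1-\delta)Q)^{-1}=\delta\,(I-(1-\delta)Q)^{-1}Q\,(I-Q)^{-1}.$$

Every policy value, and hence the optimal value, moves by at most $\delta(N\tau)^2=\epsilon/2$.

The MDP is now normalized. By Props. 1 and 4, with the parameters of Sec. 3.3, it can be solved to accuracy $\epsilon/2$ in time $\tilde O(mn^{13/14})$. ∎

## B R² MDPs

### B.1 Proof of Proposition 5

Fix a state $s$ and an integer $J\ge1$. Set

$$\theta_j:=2^{-j}\pi/2,\qquad\kappa_j:=\prod_{i=1}^j\cos\theta_i,\qquad\mathbf e(\phi):=(\cos\phi,\sin\phi).$$

By Viète's formula, $\kappa:=\kappa_J\ge2/\pi$.

*Two exits.* Given exit states $E_0$ and $O_0$, create states $E_j,O_j$ for $1\le j\le J$, with zero rewards.

- At $E_j$, the agent chooses $E_{j-1}$ or $O_{j-1}$. It moves there with probability $\cos\theta_j$, and returns to $s$ otherwise.
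- At $O_j$, a fair coin selects $E_{j-1}$ or $O_{j-1}$.

The entry of this gadget is $E_J$. The achievable vectors of exit probabilities satisfy $\mathcal E_0=\{(1,0)\}$, $\mathcal O_0=\{(0,1)\}$, and

$$\mathcal E_j=\cos\theta_j\,(\mathcal E_{j-1}\cup\mathcal O_{j-1}),\qquad\mathcal O_j=\tfrac12(\mathcal E_{j-1}+\mathcal O_{j-1}).$$

We claim that $\mathcal E_j/\kappa_j$ contains $\mathbf e(i\theta_j)$ for every even $i\in[0,2^j]$, and lies in the polygon $\mathrm{conv}\{\mathbf e(i\theta_j):i\in2\mathbb Z\}$. We claim the same for $\mathcal O_j/\kappa_j$ with odd $i$.

Both claims hold for $j=0$. The induction step for $\mathcal E_j$ follows from $\theta_{j-1}=2\theta_j$. For $\mathcal O_j$, membership follows from

$$\tfrac12\big(\mathbf e(i\theta_{j-1})+\mathbf e((i+1)\theta_{j-1})\big)=\cos\theta_j\ \mathbf e((2i+1)\theta_j).$$

A linear form whose direction has angle in $[i\theta_{j-1},(i+1)\theta_{j-1}]$ is maximized over the two polygons of level $j-1$ at the two vertices on the left. Comparing support functions gives the containment. Note also that every vector of $\mathcal E_j\cup\mathcal O_j$ has $\ell_1$-norm at least $\kappa_j$.

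*All actions.* Build a tree with $O(|\mathcal A|)$ nodes and one leaf per action, all at depth $D:=\lceil\log_2|\mathcal A|\rceil$. A node with two children is a copy of the gadget. A node with one child moves to it with probability $\kappa$, and returns to $s$ otherwise. Leaf $a$ has reward $r_0(s,a)$ and transition vector $\gamma P_0(\cdot|s,a)$. State $s$ moves to the root with reward $-c\beta_s$, where $c:=\kappa^D\ge1/(2|\mathcal A|)$.

Let $\mathcal Y\subset\mathbb R_+^{\mathcal A}$ be the set of leaf probability vectors obtained by choosing an element of $\mathcal E_J$ at each binary node. Induction on the depth gives two properties:

(a) every $y\in\mathcal Y$ satisfies $\|y\|\le c\le\|y\|_1$;

(b) for every unit vector $u\ge0$, some $y\in\mathcal Y$ satisfies $\|y-cu\|\le cD\theta_J$.

For (b), write $u=(\cos\phi\;u',\sin\phi\;u'')$ with $u',u''$ unit vectors on the two subtrees. Rounding $\phi$ to an even multiple of $\theta_J$ adds at most $\theta_J$ to the relative error.

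*Comparison of values.* Perform this construction at every state. The result is a transient MDP with $O(NJ)$ actions, size $O(m+NJ)$, and lifetime polynomial in $N$, $J$ and $1/(1-\gamma)$. Backward induction through the tree reduces its Bellman equation at $s$ to

$$\max_{y\in\mathcal Y}\langle y,q_v(s,\cdot)-v(s)\mathbf 1\rangle=c\beta_s.$$

Equivalently, $v=\hat Tv$, where

$$[\hat Tv](s):=\max_{y\in\mathcal Y}\frac{\langle y,q_v(s,\cdot)\rangle-c\beta_s}{\|y\|_1}.$$

This operator is a $\gamma$-contraction. Taking $\pi_s=y/\|y\|_1$ and using (a) gives $\hat T\le T^\beta$.

Conversely, let $v$ be the fixed point of $T^\beta$, let $\pi_s$ attain its maximum, and set $z:=q_v(s,\cdot)-v(s)\mathbf 1$. The unit vector $u:=\pi_s/\|\pi_s\|$ satisfies $\langle u,z\rangle=\beta_s$. With $y$ as in (b),

$$[\hat Tv](s)-v(s)\ge\frac{\langle y-cu,z\rangle}{\|y\|_1}\ge-D\theta_J\|z\|.$$

Here $\|z\|=O\big(\sqrt N(1+\|\beta\|_\infty)/(1-\gamma)\big)$. The two fixed points differ by at most $\|\hat Tv-v\|_\infty/(1-\gamma)$, which is below $\epsilon/2$ for a logarithmic $J$. Rescale the rewards to $[-1,1]$ and apply Thm. 1. ∎

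### B.2 Proof of Theorem 2

For $t\ge0$, let $v_t$ be the fixed point of $T^\beta$ with $\beta_s=\alpha_s^r+\gamma\alpha_s^Pt$. The optimal R² value $v^*$ equals $v_{t^*}$, where $t^*:=\|v^*\|\le2\sqrt S/\zeta$. Since $\|\pi_s\|\le1$, Asm. 1 gives

$$\|v_t-v_{t'}\|\le\frac{\gamma\sqrt S\max_s\alpha_s^P}{1-\gamma}|t-t'|\le(1-\zeta)|t-t'|. \tag{8}$$

Thus $\varphi(t):=t-\|v_t\|$ vanishes at $t^*$, and $\varphi(t)/(t-t^*)\ge\zeta$ elsewhere.

Bisect the interval $[0,2\sqrt S/\zeta]$. At each midpoint, use Prop. 5 to compute $v_t$ with Euclidean error at most $\zeta\epsilon/4$. If the computed value of $\varphi(t)$ has magnitude at most $\zeta\epsilon/4$, then $|t-t^*|\le\epsilon/2$. Otherwise its sign is correct.

After logarithmically many calls we have $|t-t^*|\le\epsilon/2$, and (8) shows that the computed vector is within $\epsilon$ of $v^*$. The time bound follows from $1-\gamma\ge\zeta$ and $\|\beta\|_\infty\le1+2/\zeta$. ∎

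## C General robust MDPs

### C.1 Proof of Theorem 3

Let $v^*$ be the optimal robust value.

*Proof of (i).* For $|t|\le1/(1-\gamma)$, let $v_t$ be the optimal value of the transient MDP with rewards $r_0(s,a)+\gamma\alpha_{s,a}t$ and transition vectors $\gamma(1-\alpha_{s,a})P_0$. Then $v^*=v_{t^*}$ for $t^*:=\min_sv^*(s)$.

For $\eta\ge0$, the vector $v_t+\gamma\eta\mathbf 1$ is feasible for (P) at parameter $t+\eta$. Hence $v_t\le v_{t+\eta}\le v_t+\gamma\eta\mathbf 1$. The function $t-\min_sv_t(s)$ therefore increases with slope at least $1-\gamma$. Bisect as in Appx. B.2, using Thm. 1.

*Proof of (ii).* Let $\Phi(v)$ be the optimal value of the nominal MDP with the regularized rewards

$$\min_{(P,r)\in\mathcal U_{s,a}}\{r+\gamma\langle P-P_0,v\rangle\}.$$

These rewards are $\frac{1-\gamma}2$-Lipschitz in $v$ for the sup-norm, so $\Phi$ is a $\frac12$-contraction. Its fixed point is $v^*$. Logarithmically many iterations from $0$, each computed to accuracy $\epsilon/4$ by Thm. 1, suffice.

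*Proof of (iii).* By the all-minors matrix-tree theorem (Chaiken, 1982), each entry of $(I-\gamma P^\pi)^{-1}$ is a ratio of two polynomials of degree at most $S$ with nonnegative coefficients. Their variables are the off-diagonal entries of $\gamma P^\pi$ and the stopping probability $1-\gamma$. Any two admissible kernels $P,P'$ agree entrywise within a factor $e^{2\rho}$. Hence, entrywise,

$$(I-\gamma P^\pi)^{-1}\le\Lambda\,(I-\gamma P'^{\pi})^{-1},\qquad\Lambda:=e^{4\rho S}=O(1). \tag{9}$$

Suppose that $T^{\mathcal U}v\le v$, so that $v\ge v^*$. This holds for the initial vector $\mathbf 1/(1-\gamma)$. Let $(P',r')$ be the model returned by a robust update at $v$, and put

$$c(s,a):=v(s)-r'(s,a)-\gamma\langle P'(\cdot|s,a),v\rangle\ge0.$$

The MDP $(P',r')$ has size $m$. Let $v'$ be its optimal value and $\pi$ an optimal deterministic policy. Then $v-v'=(I-\gamma P'^\pi)^{-1}c^\pi$.

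For any admissible $(P,r)$, the minimality of $(P',r')$ gives $v-r^\pi-\gamma P^\pi v\le c^\pi$. By (9), the value of $\pi$ in that model satisfies

$$v-v^\pi_{(P,r)}\le(I-\gamma P^\pi)^{-1}c^\pi\le\Lambda(v-v').$$

Since $v^*$ dominates the worst-case value of $\pi$, we get $v-v^*\le\Lambda(v-v')$. Equivalently,

$$v'-v^*\le(1-1/\Lambda)(v-v^*).$$

Compute $v'$ to accuracy $\eta$ by Thm. 1, and add $2\eta/(1-\gamma)$ to every coordinate. The resulting vector $v''$ is feasible for (P) in the model $(P',r')$, so $T^{\mathcal U}v''\le v''$. It exceeds $v'$ by at most $3\eta/(1-\gamma)$. Take $\eta:=\epsilon(1-\gamma)/(6\Lambda)$ and repeat from $v''$. After $O\big(\Lambda\log\frac2{(1-\gamma)\epsilon}\big)$ rounds, the error is at most $\epsilon$. ∎

## References

- A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford. Perron–Frobenius theory in nearly linear time. *SODA*, 2019.
- A. Asadi, K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri, C. Pagano. Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs. arXiv:2601.23229, 2026.
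- K. Axiotis, A. Mądry, A. Vladu. Faster sparse minimum cost flow by electrical flow localization. *FOCS*, 2021.
- A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.
- J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021.
- S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods*, 1982.
- M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. *FOCS*, 2016.
- M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. *FOCS*, 2018.
- M. B. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. *STOC*, 2019.
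- S. Daitch, D. Spielman. Faster approximate lossy generalized flow via interior point algorithms. *STOC*, 2008.
- E. Derman, Y. Men, M. Geist, S. Mannor. Twice regularized Markov decision processes: the equivalence between robustness and regularization. arXiv:2303.06654, 2023.
- D. Durfee, Y. Gao, G. Goranci, R. Peng. Fully dynamic spectral vertex sparsifiers and applications. *STOC*, 2019.
- J. Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.
- Y. Gao, Y. P. Liu, R. Peng. Fully dynamic electrical flows: sparse maxflow faster than Goldberg–Rao. *FOCS*, 2021.
- A. Hoffman, R. Karp. On nonterminating stochastic games. *Management Science*, 1966.
- G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
- Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Truncated variance reduced value iteration. *NeurIPS*, 2024.
- N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 1984.
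- R. Kyng, P. Zhang. Hardness results for structured linear systems. *FOCS*, 2017.
- Y. T. Lee, A. Sidford. Efficient inverse maintenance and faster algorithms for linear programming. *FOCS*, 2015.
- A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.
- C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.
- OpenAI. Strongly polynomial linear programming. Preprint, 2026.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
- P. Vaidya. Speeding-up linear programming using fast matrix multiplication. *FOCS*, 1989.
- A. Veinott. Discrete dynamic programming with sensitive discount optimality criteria. *Ann. Math. Statist.*, 1969.
- H. Zhong, Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.
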